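\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\pr{{\rm Pr}}
\def\X{{\mathcal X}}
\def\diam{{\mbox{\rm diam}}}
\def\vol{{\mbox{\rm vol}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\title{A short proof of universal approximation for\\ expand-and-sparsify representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An expand-and-sparsify code takes the dot products of a unit vector $x \in \R^d$ with $m$ random directions and records which $k$ of them are largest. Dasgupta and Tosh showed that every Lipschitz function of $x$ is uniformly close to an explicit linear function of this code. Their proof relies on uniform convergence over the class of all balls.

We give a self-contained proof that uses no VC theory, nets, union bounds or tail inequalities. It draws one extra point, tosses a coin for each direction, and estimates the probability of a single event in two ways. The resulting bound is slightly stronger, with $4\pi$ in place of a dimension-dependent constant. The same idea gives short proofs of their two upper bounds for data on a manifold, one of which needs a small correction to its statement. We also give a direct proof of their lower bound that removes a logarithmic factor.
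\end{abstract}

\section{Introduction}

The olfactory circuit of the fruit fly re-encodes each odor before anything is learned about it. Some fifty input channels fan out, through wiring that looks random, to about two thousand Kenyon cells~\cite{CRAA13}, and feedback inhibition then silences all but a few percent of those cells~\cite{LBCLM14}. The usual abstraction of this circuit turns a unit vector $x \in \R^d$ into a code $z \in \{0,1\}^m$ in two stages.
\begin{enumerate}
\item {\it Expansion.} Compute $\theta_1 \cdot x, \ldots, \theta_m \cdot x$, where the $\theta_j$ are independent draws from a distribution $\nu$. They form the rows of a matrix $\Theta$.
\item {\it Sparsification.} Set $z_j = 1$ for the $k$ indices with the largest dot products, and $z_j = 0$ for the others. This rule is called {\it winner-take-all}. Ties may be settled in any way.
\end{enumerate}

Codes of this kind have been applied to similarity search~\cite{DSN17}, classification~\cite{S24} and density estimation~\cite{ST26}, and learned versions of them are studied in \cite{ARS26}. The basic result on their expressive power is due to Dasgupta and Tosh~\cite[Theorem 3]{DT20}. It says that when $\nu$ is uniform on the sphere, a linear function of $z$ approximates any Lipschitz function of $x$, with uniform error of order $((k + \log m)/m)^{1/(d-1)}$.

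The work in proving this lies in showing that {\it every} point of the sphere has $k$ rows nearby. We know of two existing ways to do so. The first, taken in \cite{DT20}, invokes a VC-type relative deviation bound for balls~\cite{CD10}. The second builds a net, bounds its size by a packing argument, applies a binomial tail bound at each net point, and finishes with a union bound. This is the route of \cite[Theorem 9]{DT20} and, for $k=1$, of \cite[Theorem 2.1]{RS16}.

Here we avoid both. Discard each row with probability $1/2$, draw one more point, and ask whether it is far from all the remaining rows. This is very unlikely overall. But it is fairly likely whenever some ball, anywhere on the sphere, has fewer than $k$ rows. Dividing one probability by the other bounds the chance that such a ball exists (Lemma~\ref{lemma:cells}), and the main theorem follows (Theorem~\ref{thm:main}).

The devices in this argument are classical. The coin tosses are the sampling trick of Clarkson and Shor~\cite{CS89}. The extra point is a one-point version of the second sample in \cite{VC71,HW87}. It measures the expected size of an uncovered region, as in Robbins~\cite{R44}, and deducing a complete covering from a nearly complete one goes back at least to Rogers~\cite{R57}. We have not seen this combination used for the present problem, though an argument so elementary may be known in other settings.

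We then treat the other three theorems of \cite{DT20}: the lower bound for data on a circle (Theorem~\ref{thm:lower}), the bound for sparsification by thresholds (Theorem~\ref{thm:threshold}), and the bound for rows drawn from the data manifold (Theorem~\ref{thm:data}).

Proofs are collected in Section~\ref{sec:proofs}. The main theorem needs only inequality (\ref{eq:average}) and Sections~\ref{sec:proof-cells} and~\ref{sec:proof-main}.

\section{Preliminaries}

Throughout, $d, m \geq 2$ and $1 \leq k \leq m$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is an open ball. Inputs come from a distribution $\mu$ on a set $\X \subset S^{d-1}$. The target $f: \X \to \R$ is $\lambda$-Lipschitz: $|f(x) - f(x')| \leq \lambda \|x - x'\|$.

The {\it cell} of unit $j$ is $C_j = \{x \in \X : z_j = 1\}$. As in \cite{DT20}, the weight $w_j$ is the mean of $f$ over $C_j$ under $\mu$. If $C_j$ has mass zero, any value that $f$ takes on it will do, and empty cells play no role. Since $w_j$ lies between the infimum and supremum of $f$ on $C_j$,
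\begin{equation}
|w_j - f(x)| \ \leq \ \lambda \, \diam(C_j) \quad \mbox{for all } x \in C_j .
\label{eq:average}
\end{equation}
All our approximations are averages of weights of active units, so it suffices to show that their cells are small. This reduction is from \cite{DT20}.

\section{Approximation under winner-take-all}

With exactly $k$ units active, the average of their weights is a linear function of the code:
\begin{equation}
\widehat{f}(x) = \frac{1}{k} \sum_{j=1}^m w_j z_j .
\label{eq:fhat}
\end{equation}
For a confidence parameter $0 < \delta < 1$, define
\begin{equation}
p = \frac{2}{m} \left( k + \log \frac{m}{k \delta} \right).
\label{eq:p}
\end{equation}

\subsection{Small cells}

When the rows are unit vectors, $\|x - \theta_j\|^2 = 2 - 2\,\theta_j \cdot x$, so the winners at $x$ are the $k$ rows nearest to $x$. The next lemma says that the scale at which balls have mass $p$ controls all the cells at once.

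\begin{lemma}
Let $\nu$ be a distribution on a closed set $S$ with $\X \subset S \subset S^{d-1}$. Suppose that $\nu(B(y,r)) \geq p$ for every $y \in S$. Then with probability at least $1-\delta$, every cell has diameter at most $4r$.
\label{lemma:cells}
\end{lemma}

\subsection{The main theorem}

For the uniform distribution, that scale is at most $\pi p^{1/(d-1)}$.

\begin{thm}
Let $\nu$ be uniform on $S^{d-1}$, and sparsify by winner-take-all. Fix $0 < \delta < 1$. With probability at least $1-\delta$ over $\Theta$, every $\lambda$-Lipschitz $f$ and its approximation (\ref{eq:fhat}) satisfy
$$ \sup_{x \in \X} \left| \widehat{f}(x) - f(x) \right| \ \leq \ 4 \pi \lambda \left( \frac{2k}{m} + \frac{2 \log (m/(k\delta))}{m} \right)^{1/(d-1)} .$$
\label{thm:main}
\end{thm}

The bound in \cite[Theorem 3]{DT20}, for the same $\widehat{f}$ and under the same hypotheses, is
$$ c_d \lambda \left( \frac{2k}{m} + \frac{2c_o (d \log m + \log 1/\delta)}{m} \right)^{1/(d-1)} ,$$
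where $c_o$ is absolute and $c_d$ depends on $d$. Theorem~\ref{thm:main} gives this with $c_d = 4\pi$ and $c_o = 1$, and with $\log (m/k)$ in place of $d \log m$.

\subsection{Do low-dimensional inputs help?}

Dasgupta and Tosh showed that the exponent $1/(d-1)$ persists even for inputs on a circle. Their proof counts the rows that ever win. It is quicker to look at one input and the gap between its two nearest rows.

\begin{thm}
Let $\X = \{(\cos \phi, \sin \phi, 0, \ldots, 0) : \phi \in \R\}$ and $f(x) = \lambda x_2$. Let $\nu$ be uniform on $S^{d-1}$, and use winner-take-all with $k=1$. With probability at least $1/2$, every choice of weights in (\ref{eq:fhat}) has
$$ \sup_{x \in \X} \left| \widehat{f}(x) - f(x) \right| \ \geq \ \frac{\lambda}{4\pi(d-1)} \, m^{-1/(d-1)} .$$
\label{thm:lower}
\end{thm}

The lower bound in \cite[Theorem 4]{DT20} is smaller by a factor of order $\log m$.

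\section{Approximation under thresholding}

The second sparsification rule of \cite{DT20} activates each unit on a $k/m$ fraction of the inputs. Let $\tau(\theta)$ be the largest $\tau$ with $\mu\{x : \theta \cdot x \geq \tau\} \geq k/m$. The cell of unit $j$ is now $C_j = C(\theta_j)$, where
$$ C(\theta) = \{x \in \X : \theta \cdot x \geq \tau(\theta)\} .$$

\subsection{Assumptions on the data}

Let $\X = M \subset S^{d-1}$ be a compact $d_o$-dimensional submanifold, possibly with boundary. Write $T_y$ and $N_y$ for its tangent and normal spaces at $y$, and $B_M(y,R) = B(y,R) \cap M$. We take two assumptions from \cite{DT20}. The first is that
\begin{equation}
c_1 R^{d_o} \ \leq \ \mu(B_M(y,R)) \ < \ c_2 R^{d_o} \quad \mbox{for all } y \in M \mbox{ and } 0 < R \leq r_o .
\label{eq:regular}
\end{equation}
The second is that $M$ has reach $\rho > 0$. We use this only in the following standard form~\cite[Theorem 4.8]{F59}: if $v \in N_y$ and $\|v\| < \rho$, then $y$ is the point of $M$ nearest to $y + v$.

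Define two radii,
$$ r = \left( \frac{k}{c_1 m} \right)^{1/d_o}, \qquad s = \frac{1}{2} \left( \frac{k}{c_2 m} \right)^{1/d_o} ,$$
and assume, again as in \cite{DT20}, that $r \leq \min(\rho, r_o)$. Then $2s \leq r$, and (\ref{eq:regular}) gives
\begin{equation}
\mu(B_M(y,2s)) \ < \ k/m \ \leq \ \mu(B_M(y,r)) \quad \mbox{for all } y \in M.
\label{eq:radii}
\end{equation}

\subsection{Rows with small cells}

Under thresholding, some cells can be large. Call a unit {\it good} if its cell has diameter at most $4r$, and let $\widehat{f}(x)$ be the average of $w_j$ over the good units active at $x$.

This corrects a slip in \cite{DT20}. There, discarded units get weight zero but are still counted in the denominator of the average. Read literally, that formula fails for $f \equiv 1$, since it returns less than $1$ wherever a discarded unit is active. Such units must be left out of the denominator too. The units retained in \cite{DT20} are also specified differently, by the position of $\theta_j$. Section~\ref{sec:original-rule} shows that our result holds for that choice as well.

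The next lemma extends the two-sided inclusion of \cite[Lemma 6]{DT20}, with different constants, by allowing a tangential displacement $t$. The rows that qualify for a given $y$ then form a product of two flat balls, so no formula for the volume of a curved tube is needed.

\begin{lemma}
Let $\theta = y + u + t$, where $y \in M$, $u \in N_y$, $t \in T_y$, $\|u\| < \rho/2$ and $\|t\| < s/12$. Then
$$ B_M(y,s) \ \subset \ C(\theta) \ \subset \ B_M(y,2r) .$$
\label{lemma:box}
\end{lemma}

\begin{thm}
Under the assumptions above, let $\nu = N(0, \sigma^2 I_d)$. There is a constant $c$, determined by $d, d_o, \sigma, \rho, c_1, c_2$, with the following property. If $0 < \delta < 1$ and $k \geq c \log (m/\delta)$, then with probability at least $1-\delta$ every input activates a good unit, and
$$ \sup_{x \in M} \left| \widehat{f}(x) - f(x) \right| \ \leq \ 4 \lambda \left( \frac{k}{c_1 m} \right)^{1/d_o} .$$
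\label{thm:threshold}
\end{thm}

This is the bound of \cite[Theorem 8]{DT20}.

\section{Rows drawn from the data manifold}

We return to winner-take-all. Lemma~\ref{lemma:cells} does not require $\nu$ to be uniform, so it also covers rows that share the support of the data.

\begin{thm}
Suppose $\nu$ has support $M = \X \subset S^{d-1}$, and that $\nu(B(y,R)) \geq c_o R^{d_o}$ for all $y \in M$ and $R \leq r_o$. Fix $0 < \delta < 1$, and suppose the quantity $p$ of (\ref{eq:p}) is at most $c_o r_o^{d_o}$. Then with probability at least $1-\delta$, the approximation (\ref{eq:fhat}) satisfies
$$ \sup_{x \in M} \left| \widehat{f}(x) - f(x) \right| \ \leq \ 4 \lambda \, (p/c_o)^{1/d_o} .$$
\label{thm:data}
\end{thm}

For comparison, set $q = (2k + d_o \log(8m/k) + \log(4/\delta))/m$. The bound in \cite[Theorem 9]{DT20} is $8\lambda (q/c_o)^{1/d_o}$, and its proof assumes $q \leq c_o (r_o/4)^{d_o}$. (The statement there prints the last fraction upside down.) Since $p \leq 2q$, that result follows from Theorem~\ref{thm:data}.

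\section{Discussion}

The upper bounds above rest on one observation: if the rows serve some input badly, they serve a whole ball of inputs almost as badly, and a single random point can detect this. The mass of that ball takes over the role of the size of a net or the growth function of a class of sets. The coins reduce ``fewer than $k$ rows'' to ``no rows'', and so take over the role of a tail inequality.

The method has limits. It loses a factor of two in the radius, so as given it yields neither the sharp covering constants of \cite{RS16} nor the nearly matching inner and outer radii for cells in \cite{ST26}. It also needs balls to have large mass throughout the support of $\nu$, whereas the VC argument needs this only for balls centered in $\X$. Neither limitation affects the four theorems considered here.

A natural question is whether a version of Theorem~\ref{thm:threshold} holds with no units discarded, each unit simply keeping the mean of $f$ over its cell.

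\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:cells}}
\label{sec:proof-cells}

Call $\Theta$ {\it bad} if some ball $B(x,2r)$ with $x \in S$ contains fewer than $k$ rows. If $\Theta$ is not bad, then the winners at every input lie within distance $2r$ of it. Hence $C_j \subset B(\theta_j, 2r)$ for all $j$, as required.

Independently of $\Theta$, draw a point $y \sim \nu$ and toss a fair coin for each row to decide whether to keep it. Let $E$ be the event that no kept row lies in $B(y,r)$.

Given $y$, each row is independently both kept and in $B(y,r)$ with probability at least $p/2$. So $\pr(E) \leq (1-p/2)^m \leq e^{-mp/2}$.

Given a bad $\Theta$, fix a ball $B(x,2r)$ that shows it is bad. Then $E$ occurs if $y$ lands in $B(x,r)$ and all the rows in $B(x,2r)$ are discarded. So $\pr(E \mid \Theta) \geq p \, 2^{-k}$.

Therefore $p \, 2^{-k} \, \pr(\mbox{bad}) \leq e^{-mp/2}$. Substituting (\ref{eq:p}) and using $mp \geq 2k$,
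$$ \pr(\mbox{bad}) \ \leq \ \frac{2^k e^{-mp/2}}{p} \ = \ \left( \frac{2}{e} \right)^k \frac{k \delta}{mp} \ \leq \ \delta .$$
(The last step of the argument is Markov's inequality for the random variable $\pr(E \mid \Theta)$, so measurability is not an issue.)

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

A spherical cap of angular radius $\alpha \leq \pi$ has mass
$$ F(\alpha) = \int_0^\alpha \sin^{d-2} \phi \, d\phi \ \Big/ \int_0^\pi \sin^{d-2} \phi \, d\phi .$$
For $0 \leq a \leq 1$, concavity gives $\sin (a\phi) \geq a \sin \phi$ on $[0,\pi]$. A change of variable then gives the Bishop--Gromov inequality for the sphere,
\begin{equation}
F(a \alpha) \ \geq \ a^{d-1} F(\alpha) .
\label{eq:cap}
\end{equation}
Take $\alpha = \pi$. As chords are shorter than arcs, $\nu(B(y,r)) \geq F(r) \geq (r/\pi)^{d-1}$ for all $y \in S^{d-1}$ and $r \leq \pi$.

If $p \leq 1$, Lemma~\ref{lemma:cells} applies with $S = S^{d-1}$ and $r = \pi p^{1/(d-1)}$. So with probability at least $1-\delta$, all cells have diameter at most $4\pi p^{1/(d-1)}$. If $p > 1$ this is automatic, since the sphere has diameter $2$. Averaging (\ref{eq:average}) over the $k$ active units completes the proof.

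\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\alpha_1 < \alpha_2$ be the two smallest angles between $e_1$ and the rows. Put $\beta = m^{-1/(d-1)}$ and $\epsilon = 1/(4(d-1))$.

The numerator of $F(\beta)$ is at most $\beta^{d-1}/(d-1)$. Its denominator is at least $\int_0^\pi \sin^{d-2}\phi \, |\cos \phi| \, d\phi = 2/(d-1)$. So the expected number of rows within angle $\beta$ of $e_1$ is at most $1/2$, and Markov's inequality gives $\pr(\alpha_2 \leq \beta) \leq 1/4$.

Given $\alpha_2$, the angle $\alpha_1$ has distribution function $F(\cdot)/F(\alpha_2)$ on $[0,\alpha_2]$. By (\ref{eq:cap}),
$$ \pr(\alpha_1 \leq (1-\epsilon) \alpha_2) \ \geq \ (1-\epsilon)^{d-1} \ \geq \ 3/4 .$$

Thus $\alpha_2 - \alpha_1 > \epsilon \beta$ with probability at least $1/2$. In that case, by the triangle inequality for angles, the row nearest to $e_1$ wins at both points $(\cos \phi, \pm \sin \phi, 0, \ldots, 0)$ with $\phi = \epsilon\beta/2$. These points have the same code, while their $f$-values differ by $2 \lambda \sin \phi$. At one of them the error is at least $\lambda \sin \phi \geq \lambda \epsilon \beta/\pi$.

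\subsection{Proof of Lemma~\ref{lemma:box}}

Let $x \in M$ and $\ell = \|x - y\|$. The reach assumption with $v = \pm 2u$ says that $\|y \pm 2u - x\|^2 \geq \|2u\|^2$. Expanding,
\begin{equation}
|u \cdot (x-y)| \ \leq \ \|x-y\|^2/4 .
\label{eq:reach}
\end{equation}
Define $g(x) = 2\,\theta \cdot (y - x)$. By definition, $C(\theta)$ is the smallest sublevel set $\{g \leq b\}$ with mass at least $k/m$. Since $x$ and $y$ are unit vectors, $g(x) = \ell^2 - 2(u+t) \cdot (x-y)$, and so
$$ \ell \left( \ell/2 - 2\|t\| \right) \ \leq \ g(x) \ \leq \ \ell \left( 3\ell/2 + 2\|t\| \right) .$$
For any $R \geq s$ we have $\|t\| < R/12$. Hence $g(x) < 5R^2/3$ if $\ell < R$, and $g(x) > 5R^2/3$ if $\ell \geq 2R$. In other words, the sublevel set $H_R = \{x \in M: g(x) \leq 5R^2/3\}$ satisfies
$$ B_M(y,R) \ \subset \ H_R \ \subset \ B_M(y,2R) .$$
By (\ref{eq:radii}), $\mu(H_s) < k/m \leq \mu(H_r)$. Therefore $H_s \subset C(\theta) \subset H_r$, which proves the lemma.

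\subsection{Proof of Theorem~\ref{thm:threshold}}

By (\ref{eq:average}), it is enough to show that the good cells cover $M$. For $y \in M$, let
$$ A(y) = \{ y + u + t \ : \ u \in N_y, \ \|u\| < \rho/4, \ \ t \in T_y, \ \|t\| < s/12 \} .$$
By Lemma~\ref{lemma:box}, a row in $A(y)$ is good and its cell contains $B_M(y,s)$. Being a product of two balls, $A(y)$ has volume equal to a constant times $s^{d_o}$. It lies in $B(y,\rho/2) \subset B(0,1+\rho)$, where the Gaussian density is bounded below. So $\nu(A(y)) \geq \gamma k/m$, with $\gamma > 0$ determined by $d, d_o, \sigma, \rho, c_2$.

We now argue as in Section~\ref{sec:proof-cells}, without the coins. Draw $y \sim \mu$ independently of $\Theta$, and let $E$ be the event that no row lies in $A(y)$. Then $\pr(E) \leq e^{-\gamma k}$. If $\Theta$ leaves some $x \in M$ outside all good cells, then $E$ occurs whenever $y \in B_M(x,s)$. This has probability at least $c_1 s^{d_o} = k/(Lm)$, where $L = 2^{d_o} c_2/c_1$. Hence
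$$ \pr(\mbox{the good cells do not cover $M$}) \ \leq \ \frac{L}{k} \cdot m e^{-\gamma k} .$$
Take $c = \max(2L, 1/\gamma)$. Since $\log(m/\delta) > 1/2$, the condition $k \geq c \log (m/\delta)$ makes the first factor at most $1$ and the second at most $\delta$.

\subsection{The original rule for retaining units}
\label{sec:original-rule}

In \cite{DT20}, a unit is retained if its row has the form $y + u$ with $y \in M$, $u \in N_y$ and $0 < \|u\| < \rho/2$. Such units are good in our sense, by Lemma~\ref{lemma:box} with $t=0$. So Theorem~\ref{thm:threshold} holds for this rule provided that their cells alone cover $M$.

If $M$ has no boundary, the proof above already shows this. A row in $A(y)$ is within $\rho/2$ of $M$. It differs from its nearest point of $M$ by a normal vector, which is almost surely nonzero.

If $M$ has a boundary, we use the remaining hypothesis of \cite{DT20}, that $\vol(B_M(y,R)) \geq c_3 R^{d_o}$ for $R \leq r_o$, and let $c$ depend on $c_3$. Replace $B_M(x,s)$ by $B_M(x,s/2)$, and $A(y)$ by
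$$ A'(y) = \{ y' + u \ : \ y' \in B_M(y,s/2), \ u \in N_{y'}, \ 0 < \|u\| < \rho/2 \} .$$
Rows in $A'(y)$ are retained, and their cells contain $B_M(y,s/2)$ by Lemma~\ref{lemma:box}. Only the volume estimate has to be redone. For two points $\theta' = y' + u'$ and $\theta'' = y'' + u''$ of $A'(y)$, inequality (\ref{eq:reach}) gives
$$ (\theta' - \theta'') \cdot (y' - y'') \ \geq \ \|y' - y''\|^2/2 .$$
So the map $\theta' \mapsto y'$ is well defined and $2$-Lipschitz. The coarea formula~\cite[3.2.22]{F69} implies that, for a $2$-Lipschitz map from a Borel set $A \subset \R^d$ to $M$, the integral over $M$ of the $(d-d_o)$-dimensional volumes of the fibers is at most $2^{d_o} \vol(A)$. Here the fibers over $B_M(y,s/2)$ are punctured balls of radius $\rho/2$. Thus $\vol(A'(y))$ is at least a constant times $s^{d_o}$, and the proof concludes as before, with new values of $\gamma$ and $L$.

\subsection{Proof of Theorem~\ref{thm:data}}

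Apply Lemma~\ref{lemma:cells} with $S = M$ and radius $(p/c_o)^{1/d_o} \leq r_o$, and average (\ref{eq:average}) over the active units.

\end{document}
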